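# Misspecified Regression with Arbitrary ReLU Networks under Gaussian Marginals: One Label versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a fixed number $k$ of arbitrarily biased ReLU neurons over Gaussian marginals. Error is measured against the regression function $g(x)=\mathbb E[y\mid x]$, so label noise does not count toward the benchmark. Let $\mathrm{APX}$ be the squared distance from $g$ to the closest network. We show that the best power of $\mathrm{APX}$ that can be reached in polynomial time is
$$\kappa_k=\min\Big\{\frac12,\ \frac{3}{2k-2}\Big\}.$$
A proper correlational statistical query (CSQ) algorithm attains this exponent for $k\ge5$ and comes arbitrarily close for $k\le4$. No efficient statistical query (SQ) algorithm does better. For $k\ge4$, no polynomial-time algorithm of any kind does better, assuming the hardness of Learning with Errors (LWE).

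The barrier disappears if each input carries two independent labels, or if the noise has constant variance. In these cases we reach error $(1+\mu)\mathrm{APX}+\varepsilon$ in polynomial time, for every fixed $\mu>0$ and every fixed architecture of any depth.

**Keywords:** agnostic learning, oracle inequalities, general ReLU networks, CSQ-SQ separation, LWE

## 1 Introduction

A network with one hidden layer of $k$ ReLU neurons computes
$$f(x)=a_0+\sum_{i=1}^k a_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \sigma(t)=\max\{t,0\}.$$
Let $\mathcal F_k$ be the class of such networks with $|a_i|\le1$ and $|w_i|\le1$ for $i\ge1$. The biases $a_0,b_1,\dots,b_k$ are arbitrary. Other weight bounds reduce to these by rescaling the labels.

We are given samples $(x,y)$ with $x\sim\mathcal N(0,I_d)$. Write $g(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|$ be the Gaussian $L^2$ norm. The squared loss of a predictor $h$ is $\|h-g\|^2+\mathbb E\operatorname{Var}(y\mid x)$. This gives two benchmarks:
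$$\mathrm{APX}=\inf_{f\in\mathcal F_k}\|f-g\|^2,\qquad \mathrm{OPT}=\mathrm{APX}+\mathbb E\operatorname{Var}(y\mid x).$$

Guo and Vijayaraghavan [GV25] gave an SQ algorithm with loss $O(\mathrm{OPT})+\varepsilon$ for one neuron of arbitrary bias. Liu, Wang and Yan [LWY27] recently obtained $(1+\mu)\mathrm{OPT}+\varepsilon$ for every fixed architecture. Both guarantees multiply the label noise by the approximation factor. When the noise has constant variance, they allow a constant distance from $g$ even if $\mathrm{APX}=0$.

The usual goal in statistics is an *oracle inequality*, which bounds $\|h-g\|^2$ in terms of $\mathrm{APX}$ alone. With unlimited time, polynomially many samples give $\mathrm{APX}+\varepsilon$. In polynomial time, Zheng [Zhe26] obtains $\mathrm{poly}(k,\log\frac1\varepsilon)\cdot\mathrm{APX}+\varepsilon$ for networks with positive output weights and no biases, and leaves signs and biases open.

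The same issue underlies the limits of gradient descent. Approximate gradients of the squared loss are correlational queries $\mathbb E[y\,\phi(x)]$, and these depend only on $g$. It is shown in [GV25] that efficient CSQ algorithms cannot reach $O(\mathrm{OPT})$, but that result does not say what they can reach. We therefore ask:

*How close to the regression function can an efficient algorithm get, as a function of $\mathrm{APX}$, when signs and biases are arbitrary?*

We determine the exponent for every $k$. Let $\kappa_k=1/2$ for $k\le4$ and $\kappa_k=3/(2k-2)$ for $k\ge4$. Throughout, $B\ge1$ and $0<\varepsilon\le1/2$.

**Theorem 1.1 (CSQ algorithm with exponent $\kappa_k$).** *Fix $k$. Let $\kappa=\kappa_k$ if $k\ge5$, and let $\kappa\in(0,1/2)$ be any constant if $k\le4$. There is a constant $C=C(k,\kappa)$ with the following property. If $\mathbb Ey^2\le B^2$, a CSQ algorithm uses $d^{O(k)}(B/\varepsilon)^{C}$ time and samples and, with probability $0.99$, outputs $h\in\mathcal F_k$ with*
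$$\|h-g\|^2\le C\,(\mathrm{APX}+\mathrm{APX}^{\kappa})+\varepsilon.\tag{1}$$

**Theorem 1.2 (Matching lower bounds).** *The following hold for labels in $\{-1,1\}$, even for improper learners.*

- *(a) For every $k$ and $\kappa>\kappa_k$, no SQ algorithm achieves (1) with $\mathrm{poly}(d/\varepsilon)$ queries of tolerance $1/\mathrm{poly}(d/\varepsilon)$.*
- *(b) Assume LWE is hard (Assumption 4.2). For every $k\ge3$ and $\kappa>3/(2k-2)$, no polynomial-time algorithm achieves (1), even if $C$ is replaced by any polynomial in $d$.*
- *(c) Assume noisy sparse parities are hard (Assumption 4.3). For $k=1$, no polynomial-time algorithm achieves $\|h-g\|^2\le\varepsilon^{-o(1)}\mathrm{APX}+\varepsilon$.*

For CSQ algorithms, part (a) also holds with the noiseless labels $y=g(x)$, where $\mathrm{APX}=\mathrm{OPT}$. So $\kappa_k$ is also the exact CSQ exponent in the ordinary agnostic model. The superconstant separation of [GV25] is in fact polynomial: for one neuron, it is $\mathrm{OPT}$ against $\mathrm{OPT}^{1/2\pm o(1)}$. Parts (b) and (c) show that once labels are noisy, such barriers apply to all algorithms.

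Our last result identifies what is missing from a single label: an unbiased estimate of $g(x)^2$.

**Theorem 1.3 (Approximation scheme from two labels).** *Fix $\mu\in(0,1]$ and a ReLU architecture of any depth, with class $\mathcal F$ as in Section 2.1. Define $\mathrm{APX}$ using $\mathcal F$. Suppose we are given samples $(x,y,z)$ with $\mathbb Ey^2,\mathbb Ez^2\le B^2$ and $\mathbb E[z\mid x]\ge g(x)^2$. Put $v=\mathbb Ez-\|g\|^2$. An algorithm that makes only correlational queries to $y$ and $z$ runs in time $\mathrm{poly}(d,B,1/\varepsilon)$ and, with probability $0.99$, outputs $h\in\mathcal F$ with*
$$\|h-g\|^2\le(1+\mu)\,\mathrm{APX}+\mu v+\varepsilon .$$

Given a bound on $\mathbb Ey^4$, the theorem applies with $v=0$ in each of these settings.

- **Two labels.** If $y,y'$ are independent draws of the label of $x$, take $z=yy'$. The noise may depend on $x$ arbitrarily.
- **Constant variance.** If $\operatorname{Var}(y\mid x)=s^2$, take $z=y^2-s^2$. The value $s$ need not be known (Appendix E).
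- **Counts.** If $y$ is Poisson given $x$, take $z=y(y-1)$.

The choice $z=y^2$ recovers the bound $(1+\mu)\mathrm{OPT}+\varepsilon$ of [LWY27], under a fourth moment bound in place of their second moment bound. Thus queries that are quadratic in the label already close the gap between CSQ and SQ for these networks.

For example, with ten neurons and one binary label per input, the best polynomial-time error is $\mathrm{APX}^{1/6}$ under LWE, however many inputs are drawn. With two labels per input, $1.01\,\mathrm{APX}+\varepsilon$ is attainable.

*Scope.* The exponents in our running times depend on the architecture and on $\kappa$ or $\mu$. For $k\le3$, we prove that the exponent $1/2$ is optimal only among SQ algorithms.

*Techniques and earlier work.* The outer search over subspaces is that of [LWY27], and we reprove the form we need. There are three new ingredients. The first is a sharp inequality between the variance of a network and its low-degree Hermite weight. The second is a reduction that builds a non-periodic target from LWE samples at many frequencies. The third is a sum-of-squares reweighting that finds directions without thresholding the labels. Appendix A discusses other related work.

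## 2 Warm-up and preliminaries

We first reduce learning to the task of finding useful directions. We then describe the two obstructions that determine $\kappa_k$.

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $P_V$ for the projection onto a subspace $V$, and $x_V=P_Vx$. The standard Gaussian density is $\varphi$. The monic Hermite polynomials are $\mathrm{He}_n$, and $H_\alpha$ is the orthonormal multivariate Hermite basis. The degree-$n$ part $f^{[n]}$ of $f$ satisfies $\|f^{[n]}\|^2=|\mathbb E\nabla^nf|^2/n!$, with derivatives in the sense of distributions.

Constants $C,c>0$ may depend on fixed parameters such as the architecture, $\kappa$, $\mu$ and a polynomial degree $m$. They never depend on $d$, $B$ or $\varepsilon$. Our algorithms use real arithmetic, Gaussian sampling and eigendecompositions.

**Networks.** Fix a layered architecture with ReLU hidden units, an affine output, and a fully connected first layer of width $k$. In the class $\mathcal F$, first-layer weight vectors have norm at most $1$, later weights lie in $[-1,1]$, and all biases are arbitrary. One hidden layer gives $\mathcal F_k$.

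Every $f\in\mathcal F$ has the form $F(Ax)$, where $A\in\mathbb R^{k\times d}$ holds the first-layer weights. The link $F$ is $C$-Lipschitz. It is affine on each of at most $N$ convex pieces, one for each activation pattern.

For the analysis we fix a precision $\lambda=\mathrm{poly}(\varepsilon/B)<1$ and a network $f=F(Ax)\in\mathcal F$ with $\|f-g\|^2\le\mathrm{APX}+\lambda$.

**Queries.** An SQ of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of $(x,y)$, up to error $\tau$. A correlational query returns $\mathbb E[y\phi(x)]$ up to error $\tau$, where $\|\phi\|\le1$.

After rescaling, our algorithms use only functions with $\mathbb E\phi^4\le1$. Clipping such a $\phi$ at level $T$ changes the answer by at most $B/T$. So median-of-means answers the query from $\mathrm{poly}(B/\tau)$ samples, with logarithmic dependence on the failure probability. The same applies to $\mathbb E[z\phi]$ and $\mathbb E\phi$. We assume from now on that all answers are within tolerance.

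**Influence matrices.** For a polynomial $p$ of degree at most $m$, let $\operatorname{Inf}(p)=\mathbb E[\nabla p\nabla p^\top]$. Let $\mathsf E_U$ be the operator that integrates out $x_U$. Expanding in the Hermite basis gives
$$\operatorname{tr}\operatorname{Inf}(p)\le m\|p\|^2,\qquad I_U(p):=\operatorname{tr}\big(P_U\operatorname{Inf}(p)\big)\ge\|p-\mathsf E_Up\|^2.\tag{2}$$

**Cells and missing directions.** Let $V$ be a subspace of dimension at most $k$. Choose orthonormal coordinates on $V$ and cut each axis into $J$ intervals of equal Gaussian probability. This partitions $\mathbb R^d$ into equally likely *cells* $S$.

On one axis, the intervals contained in $[-\sqrt{\log J},\sqrt{\log J}]$ have length $O(J^{-1/2})$, and the others have total probability $O(J^{-1/2})$. So the centroid $\bar x=\mathbb E[x_V\mid S]$ satisfies
$$\mathbb E|x_V-\bar x|^2=O(J^{-1/4}).\tag{3}$$
We take $J=\mathrm{poly}(1/\lambda)$ so that this is at most $\lambda$.

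The *missing subspace* $U\subseteq V^\perp$ is spanned by the right singular vectors of $AP_{V^\perp}$ whose singular values are at least $\sqrt\lambda$. Define
$$\tilde f(x)=F(A\bar x+Ax_U),\qquad r=\tilde f-\mathbb E[\tilde f\mid x_V],\qquad \Gamma(V)=\langle g,\ f-\mathbb E[f\mid x_V]\rangle .$$
On a cell $S$, the function $r$ coincides with a mean-zero network $r_S\in\mathcal F$ that depends only on $x_U$. Since $F$ is Lipschitz,
$$\|f-\tilde f\|\le C\sqrt\lambda,\qquad\|r\|\le C,\qquad|\Gamma(V)-\langle g,r\rangle|\le CB\sqrt\lambda.\tag{4}$$

**Fitting and searching.** The next two propositions follow [LWY27] and are proved in Appendix B. The first says that working inside $V$ costs at most $2\Gamma(V)$.

**Proposition 2.1.** *Given $V$ of dimension at most $k$, correlational queries suffice to find, in time $\mathrm{poly}(d,B,1/\lambda)$, a network $h\in\mathcal F$ with $\|h-g\|^2\le\mathrm{APX}+2\Gamma(V)+2\lambda$.*

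A *direction finder* maps $V$ to a positive semidefinite matrix $M$ on $V^\perp$. Given a constant $\iota\in(0,1)$, we call $V$ *settled* if $\operatorname{tr}(P_UM)\le\iota\operatorname{tr}M$. The algorithm cannot test this condition, because it does not know $U$.

**Proposition 2.2.** *For any direction finder and any constant $\iota$, one can use $\mathrm{poly}(1/\lambda)$ calls to list $\mathrm{poly}(1/\lambda)$ subspaces of dimension at most $k$, at least one of which is settled.*

It remains to design finders for which every settled subspace has small $\Gamma(V)$.

### 2.2 Challenges with a single label

This subsection gives intuition only. The formal versions are in Section 4. A binary label with mean $g(x)$ offers an SQ algorithm nothing beyond correlations with $g$. An adversary can therefore hide a network by erasing its low-degree Hermite part, and the squared norm of that part is the cost in $\mathrm{APX}$.

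**Rare activation.** Suppose $\sigma(x_1-t)$ is active with small probability $p$. Up to logarithms, its squared norm is $p$, and each Hermite coefficient of bounded degree is also $p$. Erasing these coefficients costs $p^2$, which gives the exponent $1/2$. This is the example of [GV25].

**Cancellation.** For $k\ge3$, consider the finite difference
$$F_\delta(t)=2^{-k}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\sigma(t-j\delta).\tag{5}$$
It has height and width of order $\delta$, so its squared norm is of order $\delta^3$. Its low-degree coefficients are $O(\delta^{k-1})$. Erasing them costs $O(\delta^{2k-2})$, which gives the exponent $3/(2k-2)$. Theorem 3.2 shows that no arrangement of $k$ neurons, in any dimension, has a worse exponent than these two examples.

**What a second label reveals.** In both examples, $g^2$ remains concentrated on a small convex set. A nonnegative function with this property cannot have the same low-degree moments as a constant. The difficulty is that the moments of $g^2$ may also be very large in irrelevant directions. Our reweighting removes that effect.

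## 3 Algorithmic results

Both of our algorithms are instances of Algorithm 1. Let $\Pi$ be the orthogonal projection onto the span of the functions $\mathbf 1_S(x)H_\alpha(x_{V^\perp})$, over all cells $S$ and all $1\le|\alpha|\le m$. We write $\operatorname{avg}_S$ for the average over cells, and $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ for the inner product and norm conditioned on $S$.

> **Algorithm 1.**
>
> **Input:** accuracy $\varepsilon$, bound $B$, and correlational queries to $y$ (and to $z$, if available).
>
> 1. Run the search of Proposition 2.2 with the following finder. Given $V$, estimate the coefficients of $\Pi g$. This gives polynomials $p_S$ on $V^\perp$ of degree at most $m$ with $\|p_S-\Pi g\|_S^2\le\lambda$.
>    - *Conditional moments (one label):* return $M=\operatorname{avg}_S\operatorname{Inf}(p_S)$.
>    - *Reweighted moments (two labels):* compute $\hat\Delta_S$ and $q_{S,j}$ as in Section 3.2, and return $M=\operatorname{avg}_S\big[\operatorname{Inf}(p_S)+\hat\Delta_S\sum_j\operatorname{Inf}(q_{S,j})\big]$.
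> 2. Fit a network on each listed subspace, using Proposition 2.1.
>
> **Output:** the fitted network with the smallest estimate of $\|h\|^2-2\mathbb E[yh]$, computed to accuracy $\lambda$.

We analyze the two finders below and combine the results in Appendix E.

### 3.1 Conditional moments

**Theorem 3.1.** *Let $\mathcal F=\mathcal F_k$ and let $\kappa$ be as in Theorem 1.1. Take $m=2\max\{k,4\}+2$ and $\iota=1/(4m)$. If $V$ is settled for the one-label finder, then*
$$\Gamma(V)\le C(\mathrm{APX}+\mathrm{APX}^\kappa)+CB\lambda^\kappa.$$

#### 3.1.1 A sharp moment inequality

The main step is the following inequality. It needs no separation between the neurons and no bound on the biases.

**Theorem 3.2.** *Let $k\ge4$, $0<\kappa<1/2$ and $\kappa\le3/(2k-2)$. Every $f\in\mathcal F_k$ satisfies*
$$\operatorname{Var}f\le C\Big(\sum_{n=1}^{2k+2}\|f^{[n]}\|^2\Big)^{\kappa}.$$

We view a network as a signed measure with $k$ atoms on the space of hyperplanes. Hermite coefficients give moments of this measure. Away from the hyperplanes, the value $f(x)$ is the integral of a smooth function against it. The next lemma, proved in Appendix C, relates the two. Here $\|G\|_{C^j}$ is the largest supremum norm of a partial derivative of order at most $j$.

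**Lemma 3.3.** *Let $\nu$ be a signed measure on $\mathbb R^k$ with at most $k$ atoms. Suppose $|\int\theta^\alpha d\nu|\le\eta$ for all $|\alpha|\le k-1$. If $G$ is smooth and supported in $\{|\theta|\le R\}$ with $R\ge1$, then $|\int G\,d\nu|\le CR^{k-1}\|G\|_{C^{k-1}}\,\eta$.*

*Proof of Theorem 3.2.* Take any $\eta>0$ with $\sum_{n=1}^{2k+2}\|f^{[n]}\|^2\le\eta^2$. Since $\operatorname{Var}f\le C$, we may assume $\eta\le1$. By rotating and adding or dropping unused coordinates, we may assume $d=k$. Write
$$f=\text{affine}+\sum_ia_i\sigma(\ell_i(x)),\qquad \ell_i(x)=\langle u_i,x\rangle-t_i,\quad|u_i|=1,\quad|a_i|\le1.$$
A random unit vector $e$ has $|\langle u_i,e\rangle|\ge c$ for all $i$ with positive probability. Take such an $e$ as the first coordinate axis. Replacing $\ell_i$ by $-\ell_i$ changes only the affine term, so we may assume $u_{i,1}\ge c$.

On the pairs $(u,t)$ with $|u|=1$ and $u_1>0$, we use the smooth coordinates $\theta=(u_2,\dots,u_k,t)/u_1\in\mathbb R^k$. Let $\theta_i$ correspond to $(u_i,t_i)$. Its first $k-1$ coordinates are bounded by $1/c$.

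*Step 1: moments.* Since $\sigma''$ is the point mass at zero, for $n\ge0$ we have
$$\mathbb E\nabla^{n+2}f=\sum_ia_i\varphi(t_i)\mathrm{He}_n(t_i)\,u_i^{\otimes(n+2)}.$$
For $n\le2k$ this tensor has norm at most $C\eta$. Contracting pairs of indices and using $|u_i|=1$ gives
$$\Big|\sum_ia_i\varphi(t_i)\mathrm{He}_n(t_i)u_i^\beta\Big|\le C\eta\qquad\text{whenever }|\beta|\le n\le2k\text{ and }n-|\beta|\text{ is even}.\tag{6}$$
For $l\in\{k-1,k\}$, let $\nu_l$ put mass $a_i\varphi(t_i)\mathrm{He}_l(t_i)u_{i,1}^l$ at $\theta_i$.

If $|\alpha|\le l$, then $u_1^l\theta^\alpha=u^\beta t^j$ for some $\beta$ and $j$ with $|\beta|=l-j$. By the three-term recurrence, $t^j\mathrm{He}_l(t)$ is a fixed linear combination of $\mathrm{He}_{l-j},\mathrm{He}_{l-j+2},\dots,\mathrm{He}_{l+j}$. So (6) applies to each term, and
$$\Big|\int\theta^\alpha\,d\nu_l\Big|\le C\eta\qquad\text{for all }|\alpha|\le k-1.\tag{7}$$

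*Step 2: a pointwise bound.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Put
$$f_0(x)=\sum_ia_i\big[\sigma(\ell_i(x))-\chi(t_i)\ell_i(x)\big].$$
Then $f-f_0$ is affine. The $i$th term vanishes when $|t_i|\ge|x|+1$, so $|f_0(x)|\le C(1+|x|)$.

Fix a smooth function $\sigma_1$ that equals $\sigma$ outside $(-1,1)$. For $0<s\le1$ let $\sigma_s(t)=s\,\sigma_1(t/s)$. For fixed $x$, define
$$G(u,t)=\sigma_s(\langle u,x\rangle-t)-\chi(t)(\langle u,x\rangle-t).$$
This function also vanishes when $|t|\ge|x|+1$. Its derivatives of order at most $k-1$ are bounded by $C(1+|x|)s^{2-k}$.

Let $\zeta$ be a fixed smooth, compactly supported function of the first $k-1$ coordinates of $\theta$ that equals $1$ on $[-1/c,1/c]^{k-1}$. Define
$$G_l(\theta)=\frac{\zeta(\theta)\,G(u,t)\,\mathrm{He}_l(t)}{\varphi(t)\,u_1^l\,\big(\mathrm{He}_{k-1}(t)^2+\mathrm{He}_k(t)^2\big)}.$$
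Consecutive Hermite polynomials have no common zero, so the last factor in the denominator is at least $c$. By construction,
$$\sum_ia_iG(u_i,t_i)=\int G_{k-1}\,d\nu_{k-1}+\int G_k\,d\nu_k .$$
On the support of $G_l$ we have $u_1\ge c$, $|t|\le|x|+1$ and $|\theta|\le C(1+|x|)$. The product and chain rules then give $\|G_l\|_{C^{k-1}}\le s^{2-k}e^{|x|^2/2+C|x|+C}$.

Let $\rho(x)=\min_i|\ell_i(x)|$. The sum $\sum_ia_iG(u_i,t_i)$ equals $f_0(x)$ if $\rho(x)\ge s$, and is always within $Cs$ of it. Lemma 3.3 and (7) therefore give
$$|f_0(x)|\le\eta\,e^{|x|^2/2+C|x|+C}\,s^{2-k}+Cs\,\mathbf 1\{\rho(x)<s\}\qquad\text{for all }0<s\le1.\tag{8}$$

*Step 3: integration.* Consider the shell $j-1\le|x|<j$. Put $\eta_j=\eta e^{j^2/2+Cj+C}$ and $\delta=\eta_j^{1/(k-1)}$. If $\eta_j\le1$, apply (8) with $s=\min\{1,\max\{\rho(x),\delta\}\}$. This gives
$$f_0(x)^2\le C\delta^{2k-2}\Big(1+\sum_i\max\{|\ell_i(x)|,\delta\}^{4-2k}\Big).$$
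We have $\int_{\mathbb R}\max\{|t|,\delta\}^{4-2k}dt\le C\delta^{5-2k}$. So the Lebesgue integral of $f_0^2$ over the shell is at most
$$Cj^k\delta^3=Cj^k\eta_j^{3/(k-1)}\le Cj^k\eta_j^{2\kappa}.$$
If $\eta_j>1$, then $|f_0|\le Cj$ bounds the same integral by $Cj^{k+2}\le Cj^{k+2}\eta_j^{2\kappa}$. Summing over the shells,
$$\|f_0\|^2\le C\eta^{2\kappa}\sum_{j\ge1}j^{k+2}e^{-(j-1)^2/2+\kappa j^2+Cj}\le C\eta^{2\kappa}.$$
The series converges because $\kappa<1/2$. Finally, $f$ and $f_0$ agree in all degrees at least two. Hence $\operatorname{Var}f\le\|f^{[1]}\|^2+\|f_0\|^2\le C\eta^{2\kappa}$. ∎

#### 3.1.2 Bounding the error on a settled subspace

One could simply find $h\in\mathcal F_k$ that matches the low-degree moments of $g$. But $h-f$ has $2k$ neurons, so Theorem 3.2 would give only the exponent $\kappa_{2k}$. Conditioning on cells avoids this loss, because each $r_S$ has just $k$ neurons.

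*Proof of Theorem 3.1.* Let $p$ equal $p_S$ on each cell $S$. Since $V$ is settled, (2) gives
$$\|p-\mathsf E_Up\|^2\le\operatorname{tr}(P_UM)\le\iota m\|p\|^2=\|p\|^2/4.$$
The projection $\Pi$ annihilates functions of $x_V$, so $\Pi r=\Pi\tilde f$. By (4),
$$e:=\|p-\Pi r\|\le\sqrt\lambda+\|g-\tilde f\|\le\sqrt{\mathrm{APX}}+C\sqrt\lambda .$$
On each cell, $\Pi r$ is a mean-zero polynomial in $x_U$, so $\mathsf E_U\Pi r=0$. It follows that
$$\|\Pi r\|-e\le\|p-\mathsf E_Up\|\le(\|\Pi r\|+e)/2,$$
and hence $\|\Pi r\|\le3e$.

Apply Theorem 3.2 to each $r_S$, using $\mathcal F_k\subseteq\mathcal F_4$ if $k<4$. By Jensen's inequality,
$$\|r\|^2\le C\operatorname{avg}_S\|\Pi r\|_S^{2\kappa}\le C\|\Pi r\|^{2\kappa}\le C(\mathrm{APX}+\lambda)^\kappa.$$
Finally, $\langle g,r\rangle=\|r\|^2+\langle g-\tilde f,r\rangle\le2\|r\|^2+\|g-\tilde f\|^2$. The claim follows from (4). ∎

### 3.2 Reweighted moments

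**Theorem 3.4.** *In the setting of Theorem 1.3, there are constants $m$ and $\iota$ such that every $V$ that is settled for the two-label finder satisfies*
$$2\Gamma(V)\le\mu(\mathrm{APX}+v)+CB\sqrt\lambda.$$

On each cell $S$, compute $\hat g_S$ within $\sqrt\lambda$ of $\mathbb E[y\mid S]$. For $x\in S$ put
$$\psi(x)=g(x)-\hat g_S,\qquad D(x)=\lambda+\mathbb E[z-2y\hat g_S+\hat g_S^2\mid x]\ \ge\ \lambda+\psi(x)^2 .$$
We cannot evaluate $D$, but we can estimate its correlations with known functions. Let $\Delta_S=\mathbb E[D\mid S]$ and $\Delta=\operatorname{avg}_S\Delta_S$. Since $\Delta_S\ge\lambda$, we can compute $\hat\Delta_S\in[\Delta_S,2\Delta_S]$.

#### 3.2.1 Key lemmas

Call a polynomial an *$m$-SoS* if it is a sum of squares of polynomials of degree at most $m$. The first lemma finds a weight under which the moments of $D$ are dominated by Gaussian moments. The second approximates a piecewise affine function in *relative* error, however rarely the function is active. Both are proved in Appendix D.

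**Lemma 3.5.** *For each cell $S$, correlational queries suffice to compute in polynomial time an $m$-SoS $q_S=\sum_jq_{S,j}^2$ on $V^\perp$, with $\mathbb Eq_S\le1$, such that*
$$\mathbb E\Big[\frac{D\,P}{1+q_S}\ \Big|\ S\Big]\le6\Delta_S\,\mathbb EP\qquad\text{for every $m$-SoS $P$ on }V^\perp.$$

**Lemma 3.6.** *For all $k$, $N$ and $\beta>0$ there is an $m$ with the following property. Let $n\le k$, and let $r:\mathbb R^n\to\mathbb R$ be affine on each part of a partition into at most $N$ convex sets. Then there are a polynomial $\pi$ of degree at most $m$ and a positive $m$-SoS $P$ with*
$$\|\pi\|\le\|r\|,\qquad\mathbb EP\le1,\qquad\mathbb E\big[(r-\pi)^2/P\big]\le\beta^2\|r\|^2.$$

#### 3.2.2 Bounding the remaining correlation

If $V$ is settled, then $p_S$ and $q_S$ barely depend on $x_U$. The first fact controls the correlation of $\psi$ with $\pi$. The second controls its correlation with $r_S-\pi$.

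*Proof of Theorem 3.4.* Take $\beta=\mu/16$ and let $m$ be given by Lemma 3.6. Put $J_S=\sum_jI_U(q_{S,j})$. We have $\|p_S\|^2\le2\|\psi\|_S^2+2\lambda\le2\Delta_S$, so (2) gives $\operatorname{tr}M\le4m\Delta$. Since $V$ is settled,
$$\operatorname{avg}_S\big[I_U(p_S)+\Delta_SJ_S\big]\le4m\iota\Delta.\tag{9}$$

Fix $S$, and apply Lemma 3.6 to $r_S$ as a function on $U$. The polynomial $\pi-\mathbb E\pi$ depends only on $x_U$ and has mean zero, so it is orthogonal to $\mathsf E_Up_S$. Therefore
$$\langle\pi,\psi\rangle_S=\langle\pi-\mathbb E\pi,\Pi g\rangle_S+\mathbb E\pi\cdot\mathbb E[\psi\mid S]\le\|r_S\|\Big(\sqrt{I_U(p_S)}+2\sqrt\lambda\Big).\tag{10}$$

For the remainder, let $K=\sum_{|\alpha|\le m}H_\alpha(x_U)^2$ and $n_0=\mathbb EK\le(m+1)^k$. Expand a polynomial $p$ of degree at most $m$ as $\sum_\alpha H_\alpha(x_U)p_\alpha$, where the $p_\alpha$ do not depend on $x_U$. Then $p^2\le2p_0^2+2K\sum_{\alpha\ne0}p_\alpha^2$. By (2), this gives $\mathbb E[p^2\mid x_U]\le2\|p\|^2+2K\,I_U(p)$. Summing over the $q_{S,j}$,
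$$\mathbb E[1+q_S\mid x_U]\le3+2KJ_S.$$
Set $P'=P+K/n_0$, which is an $m$-SoS with $\mathbb EP'\le2$. Cauchy–Schwarz, the bound $\psi^2\le D$, and Lemmas 3.5 and 3.6 give
$$\begin{aligned}\langle r_S-\pi,\psi\rangle_S^2&\le\mathbb E\Big[\frac{DP'}{1+q_S}\,\Big|\,S\Big]\cdot\mathbb E\Big[\frac{(r_S-\pi)^2(3+2KJ_S)}{P'}\Big]\\&\le12\Delta_S\,(3\beta^2+8n_0J_S)\,\|r_S\|^2.\end{aligned}\tag{11}$$

Let $X=\langle g,r\rangle=\langle\psi,r\rangle$. Average (10) and the square root of (11) over the cells, and use Cauchy–Schwarz and (9). For a small enough constant $\iota$,
$$X\le\|r\|\Big(\sqrt{4m\iota\Delta}+2\sqrt\lambda+\sqrt{36\beta^2\Delta+384n_0m\iota\Delta}\Big)\le8\beta\|r\|\sqrt\Delta+C\sqrt\lambda.\tag{12}$$

It remains to compare $\|r\|$ and $\Delta$ with $\mathrm{APX}$. Let $\psi_0$ be $g$ minus its cell means. Subtracting cell means is a contraction, so $\|\psi_0-r\|\le\|g-\tilde f\|$. Also $\langle\psi_0,r\rangle=X$, and $\Delta=\lambda+v+\|\psi\|^2\le2\lambda+v+\|\psi_0\|^2$. Hence
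$$\|r\|^2+\Delta\le\|g-\tilde f\|^2+v+2X+2\lambda\le\mathrm{APX}+v+2X+CB\sqrt\lambda.$$
Since $2\|r\|\sqrt\Delta\le\|r\|^2+\Delta$, inequality (12) becomes
$$(1-8\beta)X\le4\beta(\mathrm{APX}+v)+CB\sqrt\lambda.$$
As $8\beta\le1/2$, we get $2X\le\mu(\mathrm{APX}+v)+CB\sqrt\lambda$. Now apply (4). ∎

## 4 Lower bounds for a single label

### 4.1 Statistical queries

The next proposition makes the two obstructions of Section 2.2 precise. It is proved in Appendix F.

**Proposition 4.1.** *Fix $a\ge1$ and one of the two cases below. Let $\varepsilon$ be sufficiently small, and then let $d\to\infty$. Every SQ algorithm that makes $d^a$ queries of tolerance $d^{-a}$ has $\|h-g\|^2\ge2\varepsilon$, with probability $1-o(1)$, on some instance with $\pm1$ labels in which:*

- *(i) $g$ is within squared distance $\varepsilon^{2-o(1)}$ of a single neuron, where the $o(1)$ is as $\varepsilon\to0$; or*
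- *(ii) for a fixed $k\ge3$, $g$ is within squared distance $C\varepsilon^{(2k-2)/3}$ of a network in $\mathcal F_k$ with no biases.*

*The same holds for CSQ algorithms with the labels $y=g(x)$.*

If $\kappa>\kappa_k$, one of the two cases has $\mathrm{APX}+\mathrm{APX}^\kappa=o(\varepsilon)$. This proves Theorem 1.2(a). For $k\ge5$, case (ii) matches Theorem 1.1 up to a constant factor. The two cases also show that no efficient SQ algorithm extends the guarantee of [Zhe26] to biases alone, or to signed output weights alone.

### 4.2 All polynomial-time algorithms

**Assumption 4.2 (LWE).** For every constant $a\ge3$, there are a modulus $q\in[d^a,2d^a]$ and distributions of a secret $s\in\mathbb Z^d$ and of errors $e\in\mathbb Z$ with two properties. First, $1\le|s|\le d^2$ and $|e|\le d$, except with negligible probability. Second, no polynomial-time algorithm distinguishes independent samples $(\mathbf a,\langle\mathbf a,s\rangle+e\bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^d$, from uniform samples with constant advantage.

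This is LWE with polynomial modulus and short secrets. By [Reg09, ACPS09], it holds unless a quantum polynomial-time algorithm approximates worst-case GapSVP within some polynomial factor.

An LWE sample can be turned into a Gaussian input whose label is a cosine of high frequency. We draw a new frequency for each sample, so that the cosines average to the bump (5).

*Proof of Theorem 1.2(b).* Suppose a learner achieves (1) with $C=d^{a}$ and probability at least $2/3$. Let $\delta=d^{-a'}$ for a large constant $a'$, and take a polynomial modulus $q\ge d^3\delta^{-k}$.

Since $k\ge3$, the function $F_\delta$ is supported in $[0,(k-1)\delta]$. Its Fourier transform satisfies
$$\widehat F_\delta(\xi)=-\frac{(1-e^{-2\pi i\xi\delta})^{k-1}}{2^k(2\pi\xi)^2},\qquad|\widehat F_\delta(\xi)|\le C\min\{\delta^{k-1}|\xi|^{k-3},\ \xi^{-2}\}.$$
Let $I=\{\xi:d^3\le|\xi|\le\delta^{-k}\}$ and $Z=\int_I|\widehat F_\delta|$. Then
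$$Z\le C\delta\le1,\qquad\int_{\mathbb R\setminus I}|\widehat F_\delta|\le Cd^{3(k-2)}\delta^{k-1}.\tag{13}$$

*The reduction.* Transform each sample $(\mathbf a,b)$ as follows.

1. Draw $\xi\in I$ with density $|\widehat F_\delta|/Z$, and put $\omega=\xi/d^2$.
2. Draw each $x_j$ from $\mathcal N(0,1)$, conditioned on $\lfloor q\omega x_j\rfloor\equiv\mathbf a_j\pmod q$.
3. Draw $y\in\{-1,1\}$ with mean $Z\cos\big(2\pi b/q+\arg\widehat F_\delta(\xi)\big)$.

We have $|\omega|\ge d$. By Poisson summation, if $x_j$ is standard Gaussian then $\omega x_j\bmod1$ has density $1\pm e^{-\Omega(d^2)}$. So $\lfloor q\omega x_j\rfloor\bmod q$ is nearly uniform. Up to negligible statistical distance, $x$ is therefore standard Gaussian and independent of $\xi$, with $\mathbf a=\lfloor q\omega x\rfloor\bmod q$. Steps 1 and 2 take polynomial time by rejection sampling.

*LWE samples.* Let $w=s/d^2$, so that $d^{-2}\le|w|\le1$. Modulo $1$,
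$$b/q=\xi\langle w,x\rangle+O\big((\|s\|_1+|e|)/q\big)=\xi\langle w,x\rangle+O(\delta^k).$$
Averaging over $\xi$ and $e$ gives
$$g(x)=\operatorname{Re}\int_I\widehat F_\delta(\xi)e^{2\pi i\xi\langle w,x\rangle}d\xi+O(\delta^k).$$
Let $f(x)=F_\delta(\langle w,x\rangle)$, which lies in $\mathcal F_k$. Fourier inversion and (13) give $|g-f|\le d^{3k}\delta^{k-1}$ everywhere. Thus $\mathrm{APX}\le d^{6k}\delta^{2k-2}$.

On $[0,\delta]$ we have $F_\delta(t)=2^{-k}t$. The density of $\langle w,x\rangle$ is at least $c$ on this interval, because $\delta\le|w|\le1$. Hence $\|f\|^2\ge c\delta^3$.

Since $(2k-2)\min\{\kappa,1\}>3$, a large enough $a'$ makes $d^a(\mathrm{APX}+\mathrm{APX}^\kappa)=o(\delta^3)$ and $\|g\|^2\ge c\delta^3$. Run the learner with $\varepsilon=\delta^4$, and clip its output $h$ to $[-1,1]$. When the learner succeeds,
$$\mathbb E(y-h)^2=1-\|g\|^2+\|h-g\|^2\le1-c\delta^3/2.$$

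*Uniform samples.* Now $b$ is uniform and independent of $(\xi,x)$, so $g=0$. Every $h$ then has $\mathbb E(y-h)^2\ge1$. Estimating the loss from $O(\delta^{-6})$ further samples distinguishes the two cases, contrary to Assumption 4.2. ∎

For a single neuron we use a different assumption. The proof of Theorem 1.2(c) is in Appendix F.

**Assumption 4.3 (Noisy sparse parities).** Consider samples $(b,\ell)$ with $b$ uniform in $\{-1,1\}^d$. In the null case, $\ell$ is an independent uniform sign. In the planted case, $\ell=\prod_{i\in T}b_i$ for a hidden set $T$ of size $m$, flipped independently with probability $1/4$. There is no constant $a$ such that, for every $m$, these cases can be distinguished in time $O_m(d^a)$.

## Appendix A. Related works

**Single neurons.** Errors of order $\sqrt{\mathrm{OPT}}$ for one neuron appear, under various assumptions, in [FCG20, GGKS23]. For $k=1$, our contribution is that this exponent cannot be improved by CSQ algorithms. Constant factors for monotone Lipschitz activations are given in [ZWDD25].

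We use no result of [GV25] as a black box. In the version we consulted, the proof of the noise bound for reweighted gradient descent integrates from $(\rho+\lambda+\rho\lambda^2)|b|$, whereas the algorithm's threshold is $(\rho+\lambda-\rho\lambda^2)|b|$, in that paper's notation. Its constant-factor conclusion also follows from [LWY27].

**Networks and multi-index models.** Bias-free networks of constant width are learnable in polynomial time in the realizable case [CDG+23, DK23]. The closest precursor of Theorem 3.2 is [DK23], which controls the higher Hermite tensors of a bias-free network by the first $O(k)$. Interpolation is used to compare atomic measures through their moments in [WY20]. The induction in Lemma 3.3 is a form of Kergin interpolation [Ker80].

Influence matrices on cells come from [DIKZ25, DIKR25]. Weighting groups by their squared error, and the search with constant branching, come from [LWY27]. The finder of [LWY27] groups examples by the value of the residual, so it treats label noise as part of the error. The logarithmic potential in Lemma 3.5 is modeled on Tyler's scatter estimator [Tyl87].

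**Hardness.** The equivalence of SQ and CSQ for binary labels under a known marginal is from [BF02]. The proof of Proposition 4.1 follows the correlation method of [DKKZ20, DLS22]. The connection between LWE and Gaussian inputs is due to [BRST21, GVV22]. It has been used with periodic labels in [SZB21] and, for the goal $\mathrm{OPT}+\varepsilon$, in [DKR23]. Sparse parities were embedded in Gaussian space in [KK14, GKK19], also for the goal $\mathrm{OPT}+\varepsilon$.

**Repeated observations.** Products of independent observations are a standard way to estimate nonlinear quantities; see [CSS10, FMMW18]. The separation in [CSS10] concerns noisy inputs and is information-theoretic. Ours concerns labels and is purely computational.

## Appendix B. Omitted proofs from Section 2

*Proof of Proposition 2.1.* Let $\mathcal F_V$ consist of the networks in $\mathcal F$ whose first-layer weights lie in $V$. For $x'\in V^\perp$, the function $f_{x'}(x)=f(x_V+x')$ belongs to $\mathcal F_V$, because the biases absorb $x'$. For Gaussian $x'$ we have $\mathbb E_{x'}\|f_{x'}\|^2=\|f\|^2$ and $\mathbb E_{x'}f_{x'}=\mathbb E[f\mid x_V]$. Hence
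$$\mathbb E_{x'}\|f_{x'}-g\|^2=\|f-g\|^2+2\Gamma(V).$$
It suffices to minimize $\|h-g\|^2$ over $\mathcal F_V$ to accuracy $\lambda$. Since $0\in\mathcal F_V$, only networks with $\|h\|\le2B$ matter.

We first bound the biases. Let the constant $L$ bound the Lipschitz constants of all pre-activations and of the output, and let $R\ge1$. Process the hidden units layer by layer. If a pre-activation exceeds $LR$ in absolute value at $x=0$, change its bias so that this value becomes $\pm LR$, with the same sign. On $\{|x_V|\le R\}$ this shifts the unit's output by a constant, which we cancel using the biases of the next layer.

The new network agrees with $h$ on $\{|x_V|\le R\}$. Both networks are Lipschitz, so they are within $C/R$ in $L^2$. The new hidden biases are $O(R)$. The output bias is $O(R+B)$, because $|h(0)|\le\|h\|+C$.

Take $R=\mathrm{poly}(B/\lambda)$. There are constantly many parameters, and on this range the map from parameters to $L^2$ is $\mathrm{poly}(R)$-Lipschitz. A grid of size $\mathrm{poly}(B/\lambda)$ therefore contains a network whose error is within $\lambda/2$ of optimal. Estimate $\|h\|^2-2\mathbb E[yh]$ to accuracy $\lambda/4$ at each grid point, and return the best. ∎

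*Proof of Proposition 2.2.* We build a tree whose nodes are pairs $(\hat A,L)$, with $\hat A\in\mathbb R^{k\times d}$ and $L\in\mathbb R^{k\times k}$ invertible. Each node lists the row space $V$ of $\hat A$ and calls the finder to get $M$. Put $E=A-\hat A$ and $\Sigma=\lambda I+EE^\top$. Call the node *valid* if $\Sigma\preceq LL^\top$. The root $(0,\sqrt{k+1}\,I)$ is valid.

If $M=0$, the node is settled and has no children. Otherwise put $\gamma=\iota/(4k)$. Let $Y\subseteq V^\perp$ be spanned by the eigenvectors of $M$ with eigenvalue at least $2\gamma\operatorname{tr}M$, so that $\dim Y\le1/(2\gamma)$. Let $Q$ have orthonormal rows spanning $V+Y$. The children of the node are
$$\big(\hat A+L\hat GQ,\ \ L(\hat T+2\beta I)^{1/2}\big).$$
Here $\beta>0$ is a small constant, and $\hat G$ and $\hat T$ range over operator-norm $\beta$-nets of $\{\|G\|_{\rm op}\le1\}$ and $\{0\preceq T\preceq I\}$. These matrices have constant size, so there are constantly many children.

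Consider a valid node that is not settled. Some unit vector $u\in U$ has $u^\top Mu\ge4\gamma\operatorname{tr}M$. Since $u^\top Mu\le(|P_Yu|^2+2\gamma)\operatorname{tr}M$, we get $|P_Yu|^2\ge2\gamma$.

We have $EP_{V^\perp}=AP_{V^\perp}$. By the definition of $U$, there is a $\xi\in\mathbb R^k$ with $P_{V^\perp}E^\top\xi=u$ and $\lambda|\xi|^2\le1$. Then
$$|QE^\top\xi|^2\ge|P_VE^\top\xi|^2+2\gamma\ge\gamma\,\xi^\top\Sigma\xi.$$
Let $G=L^{-1}EQ^\top$ and $T=L^{-1}\Sigma L^{-\top}-GG^\top$. Validity gives $\|G\|_{\rm op}\le1$ and $0\preceq T\preceq I$. Testing $T$ on the vector $L^\top\xi$ shows that it has an eigenvalue at most $1-\gamma$.

Choose the child for which $\hat G$ and $\hat T$ are within $\beta$ of $G$ and $T$. Its error matrix is $E(I-Q^\top Q)+L(G-\hat G)Q$. So its matrix $\Sigma'$ satisfies
$$L^{-1}\Sigma'L^{-\top}=T+(G-\hat G)(G-\hat G)^\top\preceq\hat T+2\beta I.$$
This child is valid. Moreover, for small enough $\beta$,
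$$\det(\hat T+2\beta I)\le(1-\gamma+3\beta)(1+3\beta)^{k-1}\le1-\gamma/2.$$
Thus $\det(LL^\top)$ shrinks by a constant factor. It is at least $\lambda^k$ at every valid node, so a settled node occurs within depth $C\log(2/\lambda)$. The tree of that depth has $\mathrm{poly}(1/\lambda)$ nodes. ∎

## Appendix C. Omitted proofs from conditional moments (Section 3.1)

*Proof of Lemma 3.3.* We first treat nearby atoms. Suppose $\nu$ has at most $j$ atoms, all in $\{|\theta|\le2R\}$, and its moments of degree at most $j-1$ are bounded by $\eta$. We claim that every smooth $G$, whatever its support, satisfies
$$\Big|\int G\,d\nu\Big|\le CR^{j-1}\|G\|_{C^{j-1}}\eta.$$
This is immediate for $j=1$. For $j>1$, pick an atom $\theta_1$ and write
$$G(\theta)=G(\theta_1)+\sum_l(\theta-\theta_1)_l\,G_l(\theta),\qquad G_l(\theta)=\int_0^1\partial_lG\big(\theta_1+s(\theta-\theta_1)\big)\,ds.$$
We have $\|G_l\|_{C^{j-2}}\le\|G\|_{C^{j-1}}$. The measure $(\theta-\theta_1)_l\,\nu$ has at most $j-1$ atoms, and its moments of degree at most $j-2$ are bounded by $3R\eta$. The claim follows by induction.

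In general, suppose $n$ atoms have $|\theta_i|>2R$. If these are all the atoms, the integral is zero. Otherwise let
$$W(\theta)=\prod_{|\theta_i|>2R}\Big(1-\frac{\langle\theta,\theta_i\rangle}{|\theta_i|^2}\Big).$$
This polynomial has degree $n$ and bounded coefficients, and it vanishes at the distant atoms. So $W\nu$ has at most $k-n$ atoms, and its moments of degree at most $k-n-1$ are bounded by $C\eta$.

On $\{|\theta|\le R\}$, each factor of $W$ lies in $[1/2,3/2]$ and has gradient of norm at most $1$. Hence $G/W$, extended by zero, has $C^{k-1}$ norm at most $C\|G\|_{C^{k-1}}$. Apply the claim to $W\nu$ and $G/W$. ∎

## Appendix D. Omitted proofs from reweighted moments (Section 3.2)

*Proof of Lemma 3.5.* All expectations are conditioned on $S$. The cell has probability $\mathrm{poly}(\lambda)$, so $\|D\|_S\le R$ for a known $R=\mathrm{poly}(B/\lambda)\ge1$. Let $H$ be the vector of all $H_\alpha(x_{V^\perp})$ with $|\alpha|\le m$.

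Start with $q=0$. In each round, estimate the symmetric matrix $\mathbb E[DHH^\top/(1+q)]$ to operator-norm error $\lambda$. If the top eigenvalue of the estimate is at most $2\hat\Delta_S+\lambda$, stop. The true top eigenvalue is then at most $6\Delta_S$, which is the required property.

Otherwise, the top eigenvector gives a polynomial $p$ with $\|p\|=1$ and $\mathbb E[Dp^2/(1+q)]\ge2\Delta_S$. Replace $q$ by $(1-\vartheta)q+\vartheta p^2$, where $\vartheta\le1/2$ is chosen below. This keeps $q$ an $m$-SoS with $\mathbb Eq\le1$.

Consider the potential $\Psi(q)=\mathbb E[D\log(1+q)]$. By Gaussian hypercontractivity, $0\le\Psi(q)\le R\|q\|\le CR$. We have $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, and $|p^2-q|/(1+q)\le1+p^2$. So each round increases $\Psi$ by at least
$$\vartheta\,\mathbb E\Big[D\,\frac{p^2-q}{1+q}\Big]-\vartheta^2\,\mathbb E\big[D(1+p^2)^2\big]\ge\vartheta\Delta_S-C\vartheta^2R .$$
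With $\vartheta=\lambda/(2CR)$, this is at least $\vartheta\lambda/2$. The procedure therefore stops within $O(R^2/\lambda^2)$ rounds. ∎

*Proof of Lemma 3.6.* Normalize $\|r\|=1$, and put $\Lambda=8N/\beta^2$.

*Small pieces.* We claim that there are $p_0>0$ and $m_0$ with the following property. Every convex set $T\subseteq\mathbb R^n$ of Gaussian measure at most $p_0$ has an $m_0$-SoS $P_T$ with $\mathbb EP_T\le1$ and $P_T\ge\Lambda$ on $T$.

Mehler's formula gives
$$\sum_j\rho^jH_j(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)},$$
which diverges as $\rho\to1$. So for every $t$ there is a univariate polynomial $p$ with $\|p\|^2\le1/2$ and $p(t)^2>\Lambda$. The last inequality persists on a neighborhood of $t$.

Let $R=\sqrt{2k\Lambda}$, and cover $[-R,R]$ by finitely many such neighborhoods. This gives $\omega>0$ and $m_0\ge1$ such that every interval $I\subseteq[-R,R]$ of length at most $\omega$ has a polynomial $p_I$ of degree at most $m_0$ with $\|p_I\|^2\le1/2$ and $p_I^2\ge\Lambda$ on $I$.

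If $T\cap\{|x|\le R\}$ has width greater than $\omega$ in every direction, then by John's theorem it contains an open ball of radius $\omega/(2k)$. Choose $p_0$ below the Gaussian measure of every such ball. Then for a set $T$ of measure at most $p_0$, the set $T\cap\{|x|\le R\}$ lies in a slab $\{\langle e,x\rangle\in I\}$, with $|e|=1$ and $I$ as above. The polynomial $P_T=|x|^2/(2k)+p_I(\langle e,x\rangle)^2$ proves the claim.

*Large pieces.* Write $r=r_1+r_2$, where $r_1$ is the restriction of $r$ to the pieces of measure greater than $p_0$. A nonzero affine function $\ell$ satisfies $\Pr[|\ell|\le s\|\ell\|]\le Cs$. So on a piece $T$ of measure greater than $p_0$ we have $\|\ell\mathbf 1_T\|^2\ge cp_0^3\|\ell\|^2$. The affine functions that make up $r_1$ therefore have bounded coefficients.

By Blaschke's selection theorem, indicators of convex sets in $\mathbb R^n$ form a precompact subset of Gaussian $L^2$. Hence so does the family of all possible $r_1$. Hermite truncations converge uniformly on precompact sets. So for some $m\ge m_0$ depending only on $k,N,\beta$, the degree-$m$ truncation $\pi$ of $r_1$ satisfies $\|r_1-\pi\|\le\beta/4$. Also $\|\pi\|\le\|r_1\|\le1$.

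*Combining the two.* Let $P=\frac12+\frac1{2N}\sum_TP_T$, where the sum is over the small pieces. Then $\mathbb EP\le1$, and
$$\mathbb E\frac{(r-\pi)^2}{P}\le2\,\mathbb E\frac{r_2^2}{P}+2\,\mathbb E\frac{(r_1-\pi)^2}{P}\le\frac{4N}{\Lambda}+\frac{\beta^2}4\le\beta^2.\qquad∎$$

## Appendix E. Putting things together

*Proof of Theorems 1.1 and 1.3.* By Proposition 2.2, the list contains a settled subspace $V$. By Proposition 2.1 and the final selection, the output of Algorithm 1 satisfies
$$\|h-g\|^2\le\mathrm{APX}+2\Gamma(V)+4\lambda .$$
For Theorem 1.1, apply Theorem 3.1 with $\lambda=(\varepsilon/CB)^{1/\kappa}$. For Theorem 1.3, apply Theorem 3.4 with $\lambda=(\varepsilon/CB)^2$.

The numbers of nodes, cells, grid points and reweighting rounds are all $\mathrm{poly}(B/\varepsilon)$. Each cell and round uses $d^{O(m)}$ queries of tolerance $d^{-O(m)}\mathrm{poly}(\varepsilon/B)$. We answer each query from fresh samples and take a union bound. The total time is $d^{O(m)}\mathrm{poly}(B/\varepsilon)$, and $m=O(k)$ in Theorem 1.1. ∎

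**Unknown constant variance.** Suppose $\operatorname{Var}(y\mid x)=s^2$ with $s$ unknown. Run the algorithm with $z=y^2-t$ for every multiple $t$ of $\varepsilon$ in $[0,B^2]$, stopping each run at its time bound. One guess has $s^2-\varepsilon\le t\le s^2$. For this guess, the hypothesis of Theorem 1.3 holds with $v\le\varepsilon$ and with $B$ replaced by $\mathrm{poly}(B)$. Selecting among the outputs as in Algorithm 1 gives error $(1+\mu)\mathrm{APX}+O(\varepsilon)$.

## Appendix F. Omitted proofs from the lower bounds (Section 4)

*Proof of Proposition 4.1.* Fix an integer $m\ge6a$.

*Hiding a function.* Suppose $G:\mathbb R^2\to[-1,1]$ is orthogonal to all polynomials of degree at most $m$, and $\|G\|^2\ge3\varepsilon$. Let $g_Q(x)=G(Qx)$, where $Q$ is a uniformly random $2\times d$ matrix with orthonormal rows. Expanding $G$ in Hermite tensors gives $|\langle g_Q,g_{Q'}\rangle|\le\|QQ'^\top\|_{\rm op}^{m+1}$. So for $\|\phi\|\le1$ and independent $Q,Q'$,
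$$\mathbb E_Q\langle\phi,g_Q\rangle^2=\big\langle\phi\otimes\phi,\ \mathbb E_Q\,g_Q\otimes g_Q\big\rangle\le\big(\mathbb E\langle g_Q,g_{Q'}\rangle^2\big)^{1/2}\le Cd^{-(m+1)/2}.$$

For $y\in\{-1,1\}$, every SQ has the form $\phi_0(x)+y\phi(x)$ with $|\phi|\le1$. Fix the learner's randomness and answer all queries as if $g=0$. This determines its queries and its output $h$. By Markov's inequality and a union bound, with probability $1-O(d^{3a-(m+1)/2})=1-o(1)$, all these answers are valid for $g_Q$ and $|\langle h,g_Q\rangle|\le d^{-a}\|h\|$. In that case
$$\|h-g_Q\|^2\ge\|G\|^2-d^{-2a}\ge2\varepsilon.$$
The same argument covers correlational queries with $y=g_Q(x)$.

*Erasing low degrees.* The polynomials $H_\alpha$ with $|\alpha|\le m$ are linearly independent on the unit disk. So there are bounded functions $\psi_\alpha$ with $\langle\psi_\alpha,H_{\alpha'}\rangle=\mathbf 1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le m$. Given $\bar F$ with $|\bar F|\le1/2$, let
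$$\eta=\max_{|\alpha|\le m}|\langle\bar F,H_\alpha\rangle|,\qquad G=\bar F-\sum_{|\alpha|\le m}\langle\bar F,H_\alpha\rangle\psi_\alpha.$$
Then $G$ is orthogonal to polynomials of degree at most $m$, and $|G-\bar F|\le C\eta$. In particular $|G|\le1$ when $\eta$ is small.

It remains to give a network $F$ with $\|F\|^2\ge4\varepsilon$ and a truncation $\bar F$ for which $\eta^2+\|F-\bar F\|^2$ obeys the bound in (i) or (ii). Both bounds are $o(\varepsilon)$, so $\|G\|^2\ge3\varepsilon$ follows.

*Case (i).* Let $F=\sigma(x_1-t)/(2t)$, with $t$ chosen so that $\|F\|^2=4\varepsilon$. Then $\varepsilon=e^{-(1/2+o(1))t^2}$. Let $\bar F=F\cdot\mathbf 1\{x_1\le2t\}$. Gaussian tail bounds give $\eta\le\mathrm{poly}(t)\,e^{-t^2/2}$ and $\|F-\bar F\|^2\le\mathrm{poly}(t)\,e^{-2t^2}$. Hence $\eta^2+\|F-\bar F\|^2\le\varepsilon^{2-o(1)}$.

*Case (ii).* Let $a_0,\dots,a_{k-1}$ be the coefficients of
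$$P(T)=2^{-k}(T-1)^{k-3}(T^2-2T\cos\delta+1).$$
In polar coordinates $(\rho,\theta)$ on $\mathbb R^2$, put $F=\sum_ja_j\,\sigma(\rho\sin(\theta-j\delta))$. This is a network in $\mathcal F_k$ with no biases.

Since $P(e^{\pm i\delta})=0$, we have $\sum_ja_j\sin(\theta-j\delta)=0$. So $F$ vanishes wherever these sines all have the same sign, and $|F|\le C\delta\rho$ everywhere. For $0<\theta<\delta$ only the first neuron is active, and $|F|=2^{-k}\rho\sin\theta$. Thus $\|F\|^2\ge c\delta^3$, and we take $\delta=(4\varepsilon/c)^{1/3}$.

Let $\bar F=F\cdot\mathbf 1\{\rho\le\delta^{-1/2}\}$. Then $|\bar F|\le C\sqrt\delta$ and $\|F-\bar F\|\le e^{-c/\delta}$. For $|\alpha|\le m$, the function
$$t\mapsto\mathbb E\big[H_\alpha(x)\,\sigma(\rho\sin(\theta-t))\,\mathbf 1\{\rho\le\delta^{-1/2}\}\big]$$
is a trigonometric polynomial of degree at most $m$ with bounded coefficients. To see this, rotate $H_\alpha$ instead of the neuron. Since $|P(e^{in\delta})|\le C\delta^{k-1}$ for $|n|\le m$, we get $\eta^2\le C\delta^{2k-2}\le C\varepsilon^{(2k-2)/3}$. ∎

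*Proof of Theorem 1.2(c).* Suppose a learner runs in time $(d/\varepsilon)^a$ and achieves $\varepsilon^{-o(1)}\mathrm{APX}+\varepsilon$. Fix any $m\ge2$, and let $t$ be a large constant depending on $m$ and the learner. For the hidden set $T$, put
$$Z=m^{-1/2}\sum_{i\in T}x_i,\qquad f=\sigma(Z-t),\qquad\text{so that }\|f\|^2=e^{-(1/2+o(1))t^2}.$$

*Averaging out any coordinate nearly destroys $f$.* Let $\mathsf E_i$ integrate out $x_i$, and let $Z'$ be $Z$ with $x_i$ resampled. The average $(Z+Z')/2$ has variance $1-1/(2m)$. By the AM-GM inequality,
$$\|\mathsf E_if\|^2=\mathbb E[\sigma(Z-t)\sigma(Z'-t)]\le\mathbb E\,\sigma\big(\tfrac{Z+Z'}2-t\big)^2\le Ce^{-t^2/(2-1/m)}.$$
Cut the real line into $J$ intervals $I_1,\dots,I_J$ of equal Gaussian probability. Let $\bar f$ be the average of $f$ over each product of these intervals in the coordinates $T$. By (3), some $J=e^{O(t^2)}$ gives $\|f-\bar f\|^2\le e^{-t^2}$.

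Put $g_0=\prod_{i\in T}(\mathrm{Id}-\mathsf E_i)\bar f$. The $\mathsf E_i$ are commuting orthogonal projections, so
$$\|f-g_0\|^2\le2\sum_{i\in T}\|\mathsf E_if\|^2+2\|f-\bar f\|^2\le e^{-ct^2}\|f\|^2.\tag{14}$$

*Writing $g_0$ as a mixture.* Let $\phi_j=\mathbf 1_{I_j}-1/J$. Then $g_0=\sum_{\mathbf j\in[J]^T}\bar f(\mathbf j)\prod_{i\in T}\phi_{j_i}(x_i)$. Since $g_0$ is symmetric, we may symmetrize each product. The polarization identity, with independent uniform signs $s_i$, reads
$$\operatorname{Sym}(\phi_{j_1}\otimes\dots\otimes\phi_{j_m})=\frac{m^m}{m!}\,\mathbb E_s\Big[s_1\cdots s_m\Big(\frac1m\sum_is_i\phi_{j_i}\Big)^{\otimes m}\Big].$$
It gives a finite expansion $g_0=\sum_lc_l\prod_{i\in T}\psi_l(x_i)$, where each $\psi_l$ has mean zero and $|\psi_l|\le1$. We have $\sum_l|c_l|\le e^mJ^m\,\mathbb Ef\le W:=(eJ)^m$. Adding a term with $\psi_l=0$, we may assume $\sum_l|c_l|=W$. Neither $c_l$ nor $\psi_l$ depends on $T$.

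*The reduction.* Given a sample $(b,\ell)$, draw $l$ with probability $|c_l|/W$. Draw each $x_i$, for $i\le d$, independently with density $\varphi(x_i)(1+b_i\psi_l(x_i))$. Set $y=\operatorname{sign}(c_l)\,\ell$.

Then $x$ is standard Gaussian and independent of $l$. Given $(x,l)$, the bits $b_i$ are independent with means $\psi_l(x_i)$. So $g=g_0/(2W)$ in the planted case, and $g=0$ in the null case.

Take $\varepsilon=\|f\|^2/(16W^2)=e^{-\Theta(t^2)}$, and compare $g$ with the neuron $f/(2W)$. In the planted case, (14) gives $\mathrm{APX}\le\varepsilon^{1+c}$ and $\|g\|^2\ge3\varepsilon$. For large $t$, the learner therefore achieves $\|h-g\|^2\le2\varepsilon$. After clipping $h$ to $[-1,1]$, its loss is at most $1-\varepsilon$. In the null case every hypothesis has loss at least $1$.

Since $\varepsilon$ does not depend on $d$, estimating the loss distinguishes the two cases in time $O_m(d^{a+1})$. This holds for every $m$, contrary to Assumption 4.3. ∎
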